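# The Price of Key Reuse: Undetectable Implicit Communication by Stateless Agents in Finite MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much information an agent can hide in the randomness of its policy when one secret key must serve many episodes. The agent acts in a known finite Markov decision process with an irreducible reference chain and keeps no memory between episodes. An observer with the key decodes from the states of one episode. An auditor without the key sees the states and actions of $N$ episodes and tries to tell the agent from its reference policy. Key length and computation are unrestricted.

We determine the optimal tradeoff to first order in the exponent. Suppose the auditor chooses the state transitions herself and runs the episodes one after another. For $M$ messages and $n$ steps, the smallest distinguishing advantage is then $MN^{\theta}e^{-nC}$, whenever this is exponentially small. Here $C=I(A;S'|S)$, and $\theta\in(1,2]$ has a single-letter formula. The birthday value $\theta=2$ is not optimal in general, even though the auditor controls the noise. We also solve the problem for an auditor who only reads logs.

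For an observer with a memoryless sensor, we give a computable multi-letter formula for the capacity. We determine the whole tradeoff when either the sensor or the dynamics is deterministic. One consequence is the optimal statistical security exponent of pseudorandom codes over the binary symmetric channel.

## 1 Introduction

An agent that follows a stochastic policy in a Markov decision process (MDP) can carry a message in the way it samples its actions. Chen and Gündüz (2026) formalized this as distribution-preserving implicit communication (DPIC). Their scheme, PRAM, uses a shared key to preserve the policy for each message, and they prove that a fixed message is eventually decoded from the states. They require preservation for each message separately because a watermark embeds the same identifier again and again.

The same concern applies to the key. Preservation holds on average over the key, but a deployed policy has only one. With the key and message fixed, PRAM is deterministic, so replaying the states of an episode reproduces all of its actions. Fresh key material would require a counter or a side channel, and a policy that is copied or reset has neither. Such a policy needs *undetectability*: many episodes under one key should jointly look like episodes of the reference policy.

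Two features make the cost of undetectability in an MDP different from its cost in text generation. First, the auditor sees the actions, while the intended observer sees only their noisy effects. Second, an auditor who has the policy can run it in a simulator and choose the noise. We show that against this auditor, with episodes run one after another and states fully observed, the number of steps needed is asymptotically

$$
n\approx\frac{\log M+\theta\log N+\log(1/\delta)}{C},\qquad
\theta=\sup_Z\frac{C+H(S'|S,Z)}{I(A;Z|S)+H(S'|S,Z)} .
$$

Here $(S,A,S')$ is a stationary transition, $C=I(A;S'|S)$, and $\delta$ is the permitted advantage. The auxiliary variable $Z$ describes how the auditor steers the simulator.

We make four contributions, all for stateless agents in known finite MDPs with an irreducible reference chain and with no limit on key length.

**(i)** We give a record-and-replay attack that applies to every code, and a code that meets the resulting bound. Together they establish the formula above.

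**(ii)** We find the corresponding tradeoff for an auditor who only reads logs.

**(iii)** We determine the capacity of DPIC with any memoryless sensor, addressing the partial-observation problem left open by Chen and Gündüz. We obtain the full tradeoff when the sensor or the dynamics is deterministic.

**(iv)** We derive matching exponents for the statistical security of pseudorandom codes over the binary symmetric channel.

## 2 Related Work

**Implicit communication.** Sokota et al. (2022) and Wu et al. (2025) trade reward against communication through an MDP. The latter express capacity through $I(A;S'|S)$, so the appearance of $C$ is expected. Charalambous et al. (2026) study signalling in partially observed systems under a cost constraint. These works do not consider an auditor who sees many episodes under one key.

**Distribution-preserving embedding.** Wang and Moulin (2008) study the capacity of perfectly secure steganography. He et al. (2026), Guo et al. (2026a) and Jeon et al. (2026) give rate limits for generative watermarks, the last with exact preservation through a noisy renderer. These limits concern one use of the key. Guo et al. (2026b) reuse a key with posterior matching, but place a fresh public nonce in the metadata of each session. In our model the trajectory itself must supply the nonce.

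**Undetectability.** Security over many transmissions goes back to Hopper et al. (2002), and Dedić et al. (2009) give stateless constructions. Christ, Gunn and Zamir (2024) sample honestly until enough entropy has accumulated and then use the prefix as a nonce. Zamir (2024) adds a payload. Our main scheme uses their prefix idea. What is new is the treatment of a prefix chosen by the auditor, the exact length required, and the converse. Pseudorandom codes (Christ and Gunn, 2024) address noise that the encoder does not see. Garg et al. (2025) prove a black-box barrier for them, whereas our bound is unconditional and counts samples.

**Tools.** Coding over deterministic strategies is due to Shannon (1958), and the equivalence of mixed and behavioral strategies to Kuhn (1953). For logs, our attack is a relative of collision-based identity testing (Batu et al., 2001; Paninski, 2008).

**Notations.** Capital letters denote random variables, $s^t=(s_1,\dots,s_t)$, and $x_+=\max(x,0)$. Logarithms are natural unless stated otherwise.

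## 3 Problem Statement

### 3.1 System Model

The state space $\mathcal S$, action space $\mathcal A$ and reading space $\mathcal Y$ are finite. The transition kernel $T$, reference policy $\pi$ and initial distribution are known. An episode has $n$ steps.

The agent sees the states. The observer sees readings $Y_t\sim O(\cdot|S_t)$, drawn independently given the trajectory. *Full observation* means $Y_t=S_t$. The sensor is *deterministic* if $Y_t$ is a function of $S_t$. This also covers a noisy sensor whose readings are shown to the agent, since they can be appended to the state.

**Assumption 1.** Under $\pi$, the states form an irreducible Markov chain. We write $\mu$ for its stationary distribution.

### 3.2 Problem Formulation

A code consists of a random key $K$ of any length, action kernels $q_{K,m}(a_t|s^t,a^{t-1})$ for messages $m\in\{1,\dots,M\}$, and a decoder that sees $K$ and $Y^{n+1}$. The same kernels are used in every episode, so the agent is *stateless*. It may use private coins within an episode. The error probability $P_e$ is computed in the true environment, for a uniform message. Every code must be *distribution-preserving*:

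$$
\mathbb E_K\prod_{t=1}^n q_{K,m}(a_t|s^t,a^{t-1})=\prod_{t=1}^n\pi(a_t|s_t)\qquad\text{for all }m,s^n,a^n. \tag{1}
$$

An auditor does not know $K$ and has unlimited computing power. We consider two kinds.

- A **passive** auditor sees the states and actions of $N$ episodes in the true environment.
- An **active** auditor runs $N$ episodes one after another. She sees every action and chooses every state, using all that she has seen.

Her *advantage* is the difference between her acceptance probabilities for the keyed agent and for $\pi$, maximized over the fixed message $m$.

For $R\ge0$, $\gamma>0$ and $\sigma\ge0$, the triple $(R,\gamma,\sigma)$ is **achievable** if there are codes with $M=\max(2,\lceil e^{nR}\rceil)$ and $P_e\to0$ for which the best advantage with $N=\lceil e^{n\gamma}\rceil$ episodes is $o(e^{-n\sigma})$. An inequality *characterizes* the tradeoff if every achievable triple satisfies it and every triple that satisfies it strictly is achievable.

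## 4 Undetectable Implicit Communication

### 4.1 Coding Scheme

We group the steps into blocks of length $\ell$. Call $\ell$ *admissible* if it is coprime to the period of the chain. For full observation, $\ell=1$ will suffice. Let $P$ be the law under $\pi$ of

$$
X=(S_1,A_1,\dots,A_\ell,S_{\ell+1}),\qquad W=(Y_2,\dots,Y_{\ell+1},S_{\ell+1}),\qquad S_1\sim\mu .
$$

Including the end state in $W$ decouples consecutive blocks. It will cost at most $\kappa$ per block, where $\kappa=0$ for full observation and $\kappa=\log|\mathcal S|$ otherwise.

A *plan* is a deterministic map from the histories $F_i=(S^i,A^{i-1})$, $i\le\ell$, to actions. A random plan $V$ is *faithful* if it answers each $s^\ell$ with $a^\ell$ with probability $\prod_i\pi(a_i|s_i)$. Define

$$
C_\ell=\max_{V\text{ faithful}} I(V;W|S_1),
$$

where $V$ is drawn independently of $S_1$ and executed in the true environment. Faithfulness fixes the law of $(X,W)$, so this is a linear program in the law of $V$. A *codeword* is a sequence of independent copies of an optimal $V$, one per block.

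**State-nonce scheme** (deterministic sensor). The key contains an independent codeword $K(\mathbf y,m)$ for each message $m$ and each sequence $\mathbf y$ of readings of $L$ blocks.

1. For the first $L$ blocks, the agent samples from $\pi$ with private coins.
2. It tests whether these blocks look like the true environment. Let $\mathcal G_k$ be the event that, for all $k'\le k$ and all $x$, the number of occurrences of $x$ in the first $k'$ blocks is within $\Gamma_L$ of $k'P(x)$, and is zero if $P(x)=0$.
3. If $\mathcal G_L$ holds, it executes $K(\mathbf y,m)$, where $\mathbf y$ denotes the readings of those blocks. Otherwise it continues with $\pi$.

By the ergodic theorem, we can fix $0<\Gamma_L=o(L)$ such that $\Pr(\mathcal G_L)\to1$ in the true environment. The observer sees $\mathbf y$ and therefore knows which codebook to use.

**Private-nonce scheme** (any sensor). The agent draws a private uniform nonce $r$ and executes an independent codeword $K(r,m)$ from the start. The observer decodes both $r$ and $m$.

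In both schemes, any final incomplete block is played with $\pi$. Both satisfy (1), because the selected codeword consists of faithful plans that are independent of the preceding steps.

### 4.2 Optimality Analysis

For a finite-valued $Z$ jointly distributed with $(X,W)$, define the *steering cost*

$$
U(Z)=I(X;Z|S_1)\quad\text{(passive)},\qquad U(Z)=\sum_{i=1}^{\ell}I(A_i;Z|F_i)\quad\text{(active)}.
$$

The active auditor pays only for the actions, since she chooses the states. For either auditor, let

$$
\nu_\ell=U(W),\qquad \theta_\ell=\sup_Z\frac{\nu_\ell+H(W|Z,S_1)}{U(Z)+H(W|Z,S_1)} .
$$

Assumption 1 is in force in all the results below.

**Theorem 1 (Full Observation).** *Let $(S,A,S')$ be a stationary transition under $\pi$, and suppose $C=I(A;S'|S)>0$. Put*

$$
\theta=\sup_Z\frac{C+H(S'|S,Z)}{I(A;Z|S)+H(S'|S,Z)},
$$

*where $Z$ is finite-valued and jointly distributed with $(S,A,S')$. Then $1<\theta\le2$, and the tradeoff under full observation is characterized by*

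$$
R+\theta\gamma+\sigma\le C\quad\text{(active)},\qquad R+\frac{C}{H(S'|S)}\,(2\gamma+\sigma)\le C\quad\text{(passive)} .
$$

*Proof.* See Appendix A.4.

The formula for $\theta$ reflects a two-stage attack. Write $u=I(A;Z|S)$ and $v=H(S'|S,Z)$. The auditor first steers every episode toward one fixed seed $Z^t$. An episode stays plausible with probability about $e^{-u}$ per step, and the survivors spread over about $e^{v}$ branches per step. She can therefore record an episode for every branch up to time $t=\log N/(u+v)$.

She then replays the recorded continuations to about $e^{tv}$ fresh survivors. Each replay stays plausible with probability about $e^{-C}$ per step, so one of them lasts $tv/C$ further steps. The converse shows that no code can convey information during these $t(C+v)/C$ steps. Achievability shows that no adaptive method of producing collisions lasts longer.

**Theorem 2 (Partial Observation).** *For any sensor, let $C=\inf_\ell C_\ell/\ell$. Infima and limits are over admissible $\ell$, and the process under $\pi$ is taken to be stationary.*

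1. *We have $0\le C_\ell/\ell-C\le(\log|\mathcal S|)/\ell$. No sequence of codes with $P_e\to0$ has rate above $C$, even without an auditor. Every triple with $R+2\gamma+\sigma<C$ is achievable. Moreover, $C>0$ if and only if $I(A_1;Y_2^\infty|S_1)>0$.*

2. *If $C>0$ and the sensor is deterministic, the tradeoff is characterized by*
$$\frac RC+\frac{\theta\gamma+\sigma}{\nu}\le1 .$$
*For the passive auditor, $\theta=2$ and $\nu$ is the entropy rate of the readings. For the active auditor, $\nu=I(A_1;Y_2^\infty|S_1)$ and $\theta=\lim_\ell\theta_\ell$.*

3. *If $C>0$ and $T$ is deterministic, then for any sensor and either auditor the tradeoff is characterized by $R+2\gamma+\sigma\le C$.*

*Proof.* See Appendix A.4.

Both theorems follow from a pair of bounds at a fixed block length.

**Theorem 3 (Block Bounds).** *Fix an admissible $\ell$ and either auditor.*

**(a)** *Codes of rate $R$ with $P_e\to0$ satisfy $R\le C_\ell/\ell$. If $C_\ell>0$, every achievable triple satisfies*
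$$\frac{R}{C_\ell}+\frac{\theta_\ell\gamma+\sigma}{\nu_\ell}\le\frac1\ell .$$

**(b)** *If the sensor is deterministic and $C_\ell>\kappa$, the state-nonce scheme achieves every triple with*
$$\frac{R}{C_\ell-\kappa}+\frac{\theta_\ell\gamma+\sigma}{\nu_\ell-\kappa}<\frac1\ell .$$

**(c)** *For any sensor, the private-nonce scheme achieves every triple with $R+2\gamma+\sigma<(C_\ell-\kappa)/\ell$, even if the auditor may interleave episodes.*

*Proof.* See Appendices A.2 and A.3.

## 5 Examples

In this section logarithms and exponentials are to base 2, $h_2$ is the binary entropy, and $0<p<1/2$. States and actions are bits, and $\pi$ is uniform.

**Noise in the dynamics.** Let the next state be the action flipped with probability $p$, under full observation. Then $C=1-h_2(p)$.

**Proposition 1.** *In this MDP,*

$$
\theta=\max_{0\le\tau\le1-2p}\ \frac{1-h_2(p)+\tau}{1-(1-\tau)\,h_2\!\left(\frac{p}{1-\tau}\right)}\ \le\ 2+\log_2(1-p).
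$$

*In particular, $\theta<2$, and $\theta\to1$ as $p\to1/2$.*

*Proof.* See Appendix A.5.

**Noise in the sensor.** Now let the next state equal the action, and let the sensor flip it with probability $p$. The capacity is unchanged, but the agent no longer sees the noise. Theorem 2(3) applies.

**Corollary 1 (Pseudorandom Codes).** *Consider stateless secret-key randomized codes with length $n$ and $\max(2,\lceil2^{nR}\rceil)$ messages, decodable with vanishing error over the binary symmetric channel with crossover probability $p$. Suppose that, for each message, $\lceil 2^{n\gamma}\rceil$ independent encodings must have total variation distance $o(2^{-n\sigma})$ from independent uniform strings. Such codes exist if $R+2\gamma+\sigma<1-h_2(p)$, and do not exist if $R+2\gamma+\sigma>1-h_2(p)$.*

*Proof.* Fix the initial state. Codes for this MDP are then exactly the randomized binary codes that satisfy (1). Any binary code can be made to satisfy (1) by adding a uniform pad stored in the key. This changes neither its error probability nor, except downward, its advantage. Apply Theorem 2(3). ∎

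The table evaluates the three formulas. Each entry is the number of payload bits lost when $N$ doubles.

| $p$ | 0.01 | 0.1 | 0.25 | 0.4 |
|---|---|---|---|---|
| Noise in the dynamics, passive auditor | 1.84 | 1.06 | 0.38 | 0.06 |
| Noise in the dynamics, active auditor | 1.94 | 1.70 | 1.44 | 1.20 |
| Noise in the sensor, either auditor | 2 | 2 | 2 | 2 |

Seeing the noise thus helps the agent even when the auditor chooses it.

## 6 Conclusion

We determined the first-order cost of key reuse for stateless agents under full observation, deterministic sensors, and deterministic dynamics. We also found the capacity for every memoryless sensor.

Two tradeoffs remain open. If the auditor may interleave episodes, or if both the dynamics and an unseen sensor are noisy, parts (a) and (c) of Theorem 3 still apply but need not meet. Our schemes also use exponentially long keys and exhaustive decoding. A pseudorandom function can replace the key table in the usual way, at which point the guarantees become computational.

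## Appendix A: Technical Proofs

We write $X_j,W_j$ for the $j$th block of an episode and $S^{(j)}$ for its end state, with $S^{(0)}=S_1$. For admissible $\ell$, the states $S^{(j)}$ under $\pi$ form an irreducible chain with stationary law $\mu$. The ergodic theorem therefore applies to block averages from any initial state.

### A.1 Basic Inequalities

**Lemma 1.** *For either auditor and every $Z$,*
$$C_\ell\le\nu_\ell\le U(Z)+H(W|Z,S_1).$$
*If $C_\ell>0$, then $1<\theta_\ell\le2$.*

*Proof.* For any variable $B$, the chain rule gives

$$
I(X;B|S_1)=\sum_iI(A_i;B|F_i)+\sum_iI(S_{i+1};B|F_i,A_i). \tag{2}
$$

So the active cost is at most the passive cost, and the same holds after conditioning on $Z$. Hence, for either auditor,

$$
U(W)\le U(Z,W)\le U(Z)+I(X;W|Z,S_1)\le U(Z)+H(W|Z,S_1).
$$

Next let $V$ be faithful. Since $W$ depends on $V$ only through $X$, and $A_i$ is determined by $(V,F_i)$,

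$$
I(X;W|S_1)=I(V;W|S_1)+\sum_iI(S_{i+1};W|V,F_i,A_i).
$$

Given $(F_i,A_i)$, the state $S_{i+1}$ is independent of $V$. Each term of the last sum is therefore at least $I(S_{i+1};W|F_i,A_i)$. Comparing with (2) gives $I(V;W|S_1)\le\sum_iI(A_i;W|F_i)\le\nu_\ell$.

The second inequality of the lemma implies $\theta_\ell\le2$. A constant $Z$ gives $\theta_\ell\ge1+\nu_\ell/H(W|S_1)>1$. ∎

### A.2 Proof of Theorem 3(b) and (c)

We need three lemmas. The first handles decoding.

**Lemma 2.** *Suppose the agent executes one of $M'$ independent codewords for $L'\to\infty$ blocks, from any starting state independent of the codebook. If $\limsup(\log M')/L'<C_\ell-\kappa$, the index can be decoded from the readings with vanishing error.*

*Proof.* Given a candidate sequence of boundary states $s^{(0)},\dots,s^{(L')}$, form $w_j$ from the readings of block $j$ and $s^{(j)}$. Accept a codeword $(v_j)$ if some candidate sequence, with nonzero denominators, satisfies

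$$
\prod_{j}\frac{P(w_j|v_j,s^{(j-1)})}{P(w_j|s^{(j-1)})}\ge e^{L'(C_\ell-\varepsilon)} .
$$

Under full observation, use only the true sequence. By the ergodic theorem, the transmitted codeword is accepted with probability tending to one.

Any other codeword is independent of the readings. By faithfulness, its product has mean one for each candidate sequence. Markov's inequality bounds the probability of any false acceptance by $M'e^{\kappa(L'+1)-L'(C_\ell-\varepsilon)}$, which vanishes for small $\varepsilon$. ∎

For the next two lemmas the sensor is deterministic and **the agent plays $\pi$**. The states come from the auditor, or from $T$ in the passive case. All $o(L)$ terms are uniform over auditors, histories and $k\le L$.

**Lemma 3.** *Let $\mathbb P$ be the law of $k$ consecutive blocks, conditional on everything before them, and let $\mathbf Y$ be their readings. Let $\tilde{\mathbb P}$ be a law under which each $x$ occurs at most $kP(x)+2\Gamma_L$ times, and never if $P(x)=0$. Then some $Z$ satisfies*

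$$
kU(Z)\le D(\tilde{\mathbb P}\|\mathbb P)+o(L),\qquad kH(W|Z,S_1)\le H_{\tilde{\mathbb P}}(\mathbf Y)+k\kappa+o(L).
$$

*Proof.* Let $p_0$ be the least positive value of $P(x)$, and put $k'=k+2\Gamma_L/p_0$. Then $\sum_j\tilde{\mathbb P}(X_j=x)\le k'P(x)$ for every $x$.

Let $B_j$ be the trajectory of the segment up to and including the first state of block $j$. Define

$$
\Pr\big(X=x,\ Z=(j,b)\big)=\tilde{\mathbb P}(B_j=b,\ X_j=x)/k',
$$

and assign the rest of the mass $P(x)$ to a symbol $Z=*$. Then $X$ has law exactly $P$, and $k'\Pr(Z=*)=o(L)$.

Write $U(Z)$ as an average over $z$ of conditional divergences. These are divergences of the actions from $\pi$ in the active case, and of the block from $P(\cdot|S_1)$ in the passive case. After multiplication by $k'$, the contributions of $z\ne*$ are some of the nonnegative terms in the chain rule for $D(\tilde{\mathbb P}\|\mathbb P)$. The divergence given $Z=*$ is at most $\log(1/p_0)$. This proves the first bound.

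Similarly, $k'H(W|Z,S_1)\le\sum_jH_{\tilde{\mathbb P}}(W_j|B_j)+o(L)$. The end state in $W_j$ adds at most $\kappa$ to the entropy of its readings, and $B_j$ determines all earlier readings. The sum is therefore at most $H_{\tilde{\mathbb P}}(\mathbf Y)+k\kappa$. ∎

Say that two episodes *collide* if both satisfy $\mathcal G_L$ and their first $L$ blocks have the same readings. Put $\nu'=\nu_\ell-\kappa$.

**Lemma 4.** *Suppose $C_\ell>\kappa$. The probability of a collision among $N$ episodes is at most*
$$N^{\theta_\ell}e^{-L\nu'+o(L)}+e^{-\Omega(L^2)}.$$

*Proof.* Fix the auditor's coins, and put $\lambda=\theta_\ell-1\in(0,1]$. By the definition of $\theta_\ell$, every $Z$ satisfies

$$
(1+\lambda)U(Z)+\lambda H(W|Z,S_1)\ge\nu_\ell. \tag{3}
$$

*Step 1: prefixes are spread out.* Let $\mathbf y$ be a sequence of readings of $k$ blocks. Let $\xi_i(\mathbf y)$ indicate that episode $i$ satisfies $\mathcal G_k$ and begins with $\mathbf y$. Let $p_i(\mathbf y)$ be its conditional expectation given the earlier episodes. We claim that

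$$
\Sigma:=\sum_{\mathbf y}p_i(\mathbf y)^{1+\lambda}\le e^{-k\nu'+o(L)}. \tag{4}
$$

If $\Sigma>0$, let $\tilde{\mathbb P}$ have density $\mathbf 1_{\mathcal G_k}\,p_i(\mathbf Y)^\lambda/\Sigma$ with respect to $\mathbb P$. Under this law, $\mathbf Y$ has distribution $p_i^{1+\lambda}/\Sigma$. Direct substitution gives

$$
(1+\lambda)D(\tilde{\mathbb P}\|\mathbb P)+\lambda H_{\tilde{\mathbb P}}(\mathbf Y)=-\log\Sigma .
$$

Lemma 3 and (3) now give (4).

*Step 2: a given continuation is hard to force.* Condition on $k$ blocks that satisfy $\mathcal G_k$, and fix target readings for the remaining $L-k$ blocks. Then

$$
\Pr(\mathcal G_L\text{ holds and the target is produced})\le e^{-(L-k)\nu'+o(L)}. \tag{5}
$$

To see this, apply Lemma 3 to the remaining blocks, with $\tilde{\mathbb P}$ their law conditioned on this event. The divergence is minus the logarithm of its probability, and $H_{\tilde{\mathbb P}}(\mathbf Y)=0$. Add the two bounds and use Lemma 1.

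*Step 3: light prefixes have few continuations.* Let $\Lambda_i=\sum_{i'<i}p_{i'}$. Call $\mathbf y$ *light* at episode $i$ if $\Lambda_i(\mathbf y)\le1$, and *heavy* otherwise. Since $1+p\le e^p$, the process

$$
2^{\sum_{i'<i}\xi_{i'}(\mathbf y)}\,e^{-\Lambda_i(\mathbf y)}
$$

is a nonnegative supermartingale in $i$. Apply its maximal inequality and a union bound over the $e^{O(L)}$ prefixes. Except with probability $e^{-\Omega(L^2)}$, at every episode $i$ each light prefix has been counted at most $L^2$ times before.

*Step 4: counting collisions.* Fix $i$, and condition on earlier episodes for which the conclusion of Step 3 holds at $i$. By Hölder's inequality, the triangle inequality and (4),

$$
\Pr(\mathcal G_k,\ \text{the }k\text{-block prefix is heavy})
\le\sum_{\mathbf y}p_i\Lambda_i^\lambda
\le\|p_i\|_{1+\lambda}\|\Lambda_i\|_{1+\lambda}^\lambda
\le N^\lambda e^{-k\nu'+o(L)}. \tag{6}
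$$

Suppose episode $i$ collides with an earlier one. If all its prefixes are heavy, use (6) with $k=L$. Otherwise let $k$ be the length of its first light prefix. When $k\ge1$, the preceding prefix is heavy, and (6) applies with $k-1$. Given the first $k$ blocks, there are at most $L^2$ continuations to collide with, and (5) applies to each.

In every case the probability is at most $N^\lambda e^{-L\nu'+o(L)}$. Sum over $k$ and $i$. ∎

*Proof of Theorem 3(b).* Choose $\phi$ with

$$
\phi\nu'>\theta_\ell\gamma+\sigma,\qquad R<(1/\ell-\phi)(C_\ell-\kappa),
$$

and set $L=\lceil n\phi\rceil$. Lemma 2 and $\Pr(\mathcal G_L)\to1$ give $P_e\to0$.

Until the first collision, every episode that passes the test uses a key entry that has not been used before. A fresh faithful plan answers adaptively chosen states exactly as $\pi$ does. The keyed and reference experiments can therefore be coupled to agree until the first collision. By Lemma 4, the advantage is $o(e^{-n\sigma})$. ∎

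*Proof of Theorem 3(c).* Let the nonce take $\lceil nN^2e^{n\sigma}\rceil$ values. Two episodes share a nonce with probability at most $e^{-n\sigma}/n$. Otherwise they use independent key entries, and the auditor's view has exactly the reference law. Lemma 2 decodes the pair $(r,m)$. ∎

### A.3 Proof of Theorem 3(a)

The main step shows that an undetectable code must be silent at the start of the episode.

Fix $Z$ and $0<\varepsilon<\gamma/3$. Write $u=U(Z)$, $v=H(W|Z,S_1)$ and $\nu=\nu_\ell>0$. Set

$$
L_1=\Big\lfloor\frac{n(\gamma-3\varepsilon)}{u+v}\Big\rfloor,\qquad L_2=\Big\lfloor\frac{L_1v+n\sigma}{\nu}\Big\rfloor,\qquad L=L_1+L_2 .
$$

We extend episodes beyond step $n$ with $\pi$ when needed. The auditor can simulate these steps herself.

Let $\mathbf W^j=(S_1,W_1,\dots,W_j)$. Let $\Delta_{K,m}$ be the total variation distance between the laws of $\mathbf W^L$ under $q_{K,m}$ and under $\pi$, both in the true environment.

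**Lemma 5.** *If the best advantage is $o(e^{-n\sigma})$, then $\max_m\mathbb E_K\Delta_{K,m}^2\to0$.*

*Proof.*

*Step 1: steering one block.* Suppose a block starts at $s$, and $P(s,z)>0$. To *steer toward $z$*, the active auditor draws each next state from $P(s_{i+1}|F_i,a_i,z)$. She gives the resulting block the weight

$$
\omega(x,z)=\prod_i\frac{P(a_i|F_i,z)}{\pi(a_i|s_i)} .
$$

The passive auditor does not intervene and uses $\omega(x,z)=P(x|s,z)/P(x|s)$. Either auditor then draws $w$ from $P(w|x,z)$ with her own coins. Episodes of zero weight are discarded.

If the agent plays $\pi$, the probability of $(x,w)$ multiplied by its weight is $P(x,w|s,z)$. Also $\mathbb E_P\log\omega(X,Z)=u$. The same construction with $W$ in place of $Z$ gives a weight $\omega'$ with $\mathbb E_P\log\omega'(X,W)=\nu$.

*Step 2: a reference law.* Draw a seed $\zeta=(z_j(s))_{j\le L_1,\,s\in\mathcal S}$ with independent entries $z_j(s)\sim P(z|s)$. Put $Z_j=z_j(S^{(j-1)})$. Start from the true initial distribution. Draw block $j$ from $P(x,w|S^{(j-1)},Z_j)$ for $j\le L_1$, and from $P(x,w|S^{(j-1)})$ for $L_1<j\le L$.

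Call this joint law $\mathbb P$. Its marginal on the blocks is the true law under $\pi$. Define the *cell* $c=\mathbf W^{L_1}$, the *tail* $d=(W_{L_1+1},\dots,W_L)$, and

$$
\Omega_1=\prod_{j\le L_1}\omega(X_j,Z_j),\qquad \Omega_2=\prod_{L_1<j\le L}\omega'(X_j,W_j).
$$

Fix $0<\eta<1/2$, and put

$$
N'=\lfloor N/2\rfloor,\quad \delta_0=\eta e^{-n\sigma},\quad \alpha=e^{-L_1u-n\varepsilon},\quad \rho=e^{-L_1v-n\varepsilon},\quad \beta=\frac{\delta_0}{N'\alpha}.
$$

The choice of $L_1$ and $L_2$ gives $b:=N'\alpha\rho\ge e^{n\varepsilon}/3$ and $1/\beta\ge e^{L_2\nu+2n\varepsilon}/3$. By the ergodic theorem, the event

$$
E=\{\alpha\Omega_1\le1,\ \ \beta\Omega_2\le1,\ \ \mathbb P(c|\zeta)\ge\rho\}
$$

satisfies $\mathbb P(E)\to1$.

Fix the key and message. Let $f=\prod_tq_{K,m}(a_t|s^t,a^{t-1})/\pi(a_t|s_t)$, with the product over the $L$ blocks. By (1), the keyed agent almost surely avoids actions that $\pi$ excludes. Under any rule for choosing states, replacing $\pi$ by the keyed agent multiplies the probability of a trajectory by $f$. Define

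$$
g(c,d)=\mathbb E_{\mathbb P}[f\mathbf 1_E\mid\zeta,c,d],\qquad r_c=\mathbb E_{\mathbb P}[g\mid\zeta,c].
$$

Both depend on $\zeta$, and both vanish when $\mathbb P(c|\zeta)<\rho$.

*Step 3: the auditor.* She draws $\zeta$ and runs two stages, drawing initial states from the true initial distribution.

**Record.** In each of $N'$ episodes she steers the first $L_1$ blocks toward the $Z_j$. She lets the rest follow $T$ and $O$, and keeps the episode with probability $\alpha\Omega_1\mathbf 1_E$. By Step 1, an episode is kept with values $(c,d)$ with probability

$$
\alpha\,\mathbb P(c,d|\zeta)\,g(c,d).
$$

Let $d_c$ be the tail of the first episode kept in cell $c$, if there is one. Let $\hat r_c$ be the number kept in that cell, divided by $N'\alpha\mathbb P(c|\zeta)$. Then $\hat r_c$ has mean $r_c$ and variance at most $r_c/b$. Put

$$
\Xi=\sum_c\mathbb P(c|\zeta)(1-\hat r_c)_+\in[0,1].
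$$

**Replay.** In each of $N'$ further episodes she steers the first $L_1$ blocks in the same way. If the resulting cell $c$ has a record, she steers the remaining blocks toward the components of $d_c$. She then declares success with probability $\alpha\beta\Omega_1\Omega_2\mathbf 1_E$.

Given $(\zeta,c,d)$, the first $L_1$ blocks under $\mathbb P$ have their law given $(\zeta,c)$. The later blocks are independent of them, with laws $P(x_j|s^{(j-1)},w_j)$, because each $W_j$ contains the end state. So, given the records, each replay succeeds independently with probability $\alpha\beta\xi=\delta_0\xi/N'$, where

$$
\xi=\sum_{c\text{ recorded}}\mathbb P(c|\zeta)\,g(c,d_c).
$$

The probability that some replay succeeds is at most $\delta_0\xi$. It is at least $1-e^{-\delta_0\min(\xi,2)}\ge\delta_0(1-\eta)\min(\xi,2)$.

**Decide.** With probability $1/2$, she accepts exactly when some replay succeeds. Otherwise she accepts with probability $2\delta_0\Xi$.

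*Step 4: the reference agent.* Here $f=1$, so $g\le1$ and $\xi\le1$. Also $\mathbb E(1-\hat r_c)_+\le1-r_c+b^{-1/2}$, which gives $\mathbb E\Xi\le\mathbb P(E^c)+b^{-1/2}$. The acceptance probability is at most

$$
\tfrac12\delta_0\,(1+o(1)). \tag{7}
$$

*Step 5: the keyed agent.* For every $g\ge0$,

$$
g\min(g,2)=2g-1+\min\{(g-1)^2,1\}.
$$

Let $\psi_c=\mathbb E_{\mathbb P}[\min\{(g-1)^2,1\}\mid\zeta,c]\in[0,1]$.

Cell $c$ is recorded with probability at least $1-e^{-br_c}\ge(1-e^{-b})\min(r_c,1)$. If it is recorded, $d_c$ has law $\mathbb P(d|\zeta,c)g(c,d)/r_c$. Hence

$$
\mathbb E\big[\mathbf 1\{c\text{ recorded}\}\min(g(c,d_c),2)\mid\zeta\big]\ge(1-e^{-b})\,\frac{2r_c-1+\psi_c}{\max(r_c,1)} .
$$

This also holds when $r_c=0$, since both sides vanish. By Jensen's inequality, $\mathbb E[(1-\hat r_c)_+\mid\zeta]\ge(1-r_c)_+$. Checking $r_c\le1$ and $r_c>1$ separately gives

$$
\frac{2r_c-1+\psi_c}{\max(r_c,1)}+2(1-r_c)_+\ge1+\psi_c .
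$$

Since $\min(\cdot,2)$ is concave, averaging over cells and seeds yields

$$
\mathbb E[\min(\xi,2)+2\Xi]\ge(1-e^{-b})\big(1+\mathbb E_{\mathbb P}\psi_c\big).
$$

Now $\mathbb E_{\mathbb P}[g\mid\mathbf W^L]\le\mathbb E_{\mathbb P}[f\mid\mathbf W^L]$, and the right side is the likelihood ratio of $\mathbf W^L$. By Jensen's inequality, $\mathbb E_{\mathbb P}(1-g)_+\ge\Delta_{K,m}$. Therefore $\mathbb E_{\mathbb P}\psi_c\ge\mathbb E_{\mathbb P}(1-g)_+^2\ge\Delta_{K,m}^2$.

Averaged over the key, the acceptance probability is at least

$$
\tfrac12\delta_0(1-\eta)(1-e^{-b})\big(1+\mathbb E_K\Delta_{K,m}^2\big). \tag{8}
$$

The difference between (8) and (7) is at most the advantage, which is $o(\delta_0)$ uniformly in $m$. Let $n\to\infty$ and then $\eta\to0$. ∎

*Proof of Theorem 3(a).* Let $L'=\lceil n/\ell\rceil$, and give the observer $\mathbf W^{L'}$. This can only help, since $Y_1$ can be simulated from $S_1$.

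If $L\ge L'$ for infinitely many $n$, Lemma 5 bounds the probability of correct decoding along those $n$ by $1/M+o(1)\le1/2+o(1)$. So $L<L'$ for all large $n$.

Let $J=(K,m)$, with $m$ uniform. Fano's inequality gives

$$
nR\le I(J;\mathbf W^L)+\sum_{j=L+1}^{L'}I(J;W_j|\mathbf W^{j-1})+o(n). \tag{9}
$$

If $Q\ll Q_0$ are laws at total variation distance $\Delta$, and $p_*$ is the least positive mass of $Q_0$, then $D(Q\|Q_0)\le\Delta(1+\log(1/p_*))$. For the reference law of $\mathbf W^L$ we have $\log(1/p_*)=O(n)$. By Lemma 5, the first term of (9) is $o(n)$.

Let $\mathbf X^{j-1}$ be the trajectory through $S^{(j-1)}$. By (1), the law of $W_j$ given either $\mathbf W^{j-1}$ or $\mathbf X^{j-1}$ is $P(\cdot|S^{(j-1)})$. Hence

$$
I(J;W_j|\mathbf W^{j-1})\le I(J;W_j|\mathbf X^{j-1}).
$$

Condition on $\mathbf X^{j-1}$, ending in state $s$. Sample in advance the agent's response to every history of the next block. This gives a random plan $V$ with $J\to V\to W_j$.

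The plan is faithful on sequences starting at $s$. Indeed, the posterior of $J$ is its prior reweighted by the product of the past action probabilities. The probability of any continuation is then a ratio of two instances of (1).

The $j$th term of (9) is thus at most $\mathbb E\,C_\ell(S^{(j-1)})$, where $C_\ell(s)$ is the maximum of $I(V;W|S_1=s)$ over faithful plans. Plans for different starting states can be chosen separately, so $\sum_s\mu(s)C_\ell(s)=C_\ell$. The ergodic theorem now gives $nR\le(L'-L)C_\ell+o(n)$, that is,

$$
\frac R{C_\ell}+\frac{(\gamma-3\varepsilon)(\nu+v)}{\nu(u+v)}+\frac\sigma\nu\le\frac1\ell .
$$

Let $\varepsilon\to0$ and take the supremum over $Z$. Taking $L=0$ in (9) requires no auditor and gives $R\le C_\ell/\ell$. ∎

### A.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take $\ell=1$, so that $\kappa=0$ and $W$ is equivalent to $S'$. For any faithful plan,

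$$
I(V;S'|S)=H(S'|S)-H(S'|S,A)=C .
$$

For the active auditor, $\nu_1=C$ and $\theta_1=\theta$. For the passive auditor, $\nu_1=H(S'|S)$, and a constant $Z$ attains the upper bound $\theta_1=2$ of Lemma 1. Parts (a) and (b) of Theorem 3 now match. ∎

*Proof of Theorem 2.* We first compute the limit of the active $\nu_\ell/\ell$. By the Markov property and stationarity,

$$
I(A_i;W|F_i)=I(A_1;Y_2^{\ell-i+2}|S_1)+I(A_i;S_{\ell+1}|F_i,Y_2^{\ell+1}).
$$

The last terms sum to at most $\log|\mathcal S|$, by the chain rule. Hence

$$
\nu_\ell/\ell\to I(A_1;Y_2^\infty|S_1)\qquad\text{(active)}. \tag{10}
$$

*Part 1.* Theorem 3(a) bounds all reliable rates by $C$. Theorem 3(c) achieves every positive rate below $(C_\ell-\kappa)/\ell$. So $(C_\ell-\kappa)/\ell\le C\le C_\ell/\ell$. Letting $\ell\to\infty$ in Theorem 3(c) gives the stated achievability.

By Lemma 1 and (10), $C\le I(A_1;Y_2^\infty|S_1)$. Conversely, suppose $I(A_1;Y_2^{k+1}|S_1)>0$ for some $k$. Consider the faithful plan $A_t=D_t(S_t)$, where all the entries $D_t(s)\sim\pi(\cdot|s)$ are independent. Independence and stationarity give

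$$
C_\ell\ge\sum_tI(D_t;Y_2^{\ell+1})\ge(\ell-k)\,I(D_1;Y_2^{k+1}).
$$

For a value $y$ of $Y_2^{k+1}$ and an action with $\pi(a|s)>0$,

$$
P(y\mid D_1(s)=a)-P(y)=\mu(s)\big[P(y|S_1=s,A_1=a)-P(y|S_1=s)\big].
$$

This is nonzero for some $(s,a,y)$. So $I(D_1;Y_2^{k+1})>0$, and $C>0$.

*Part 2.* For the passive auditor, $\nu_\ell=H(W|S_1)$. Thus $\nu_\ell/\ell$ tends to the entropy rate of the readings, and a constant $Z$ gives $\theta_\ell=2$.

For the active auditor, use (10). Let $\gamma^*$ be the supremum of $\gamma$ such that $(0,\gamma,0)$ is achievable. For large $\ell$, Theorem 3 gives

$$
\frac{\nu_\ell-\kappa}{\ell\,\theta_\ell}\le\gamma^*\le\frac{\nu_\ell}{\ell\,\theta_\ell},
$$

so $\theta_\ell$ converges. For both auditors, parts (a) and (b) of Theorem 3 therefore have the same limit.

*Part 3.* When $T$ is deterministic, $X$ is a function of $(V,S_1)$. So $C_\ell=I(X;W|S_1)$, and Lemma 1 gives $\nu_\ell=C_\ell$ for both auditors.

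We use the strong functional representation lemma (Li and El Gamal, 2018, Theorem 1). For finite-valued $(X,W)$, it provides a finite-valued $Z$, independent of $X$, such that $W$ is a function of $(X,Z)$ and, in bits,

$$
H(W|Z)\le I(X;W)+\log_2(I(X;W)+1)+4 .
$$

Apply it conditionally on each value of $S_1$. This gives $U(Z)=0$ and $H(W|Z,S_1)\le\nu_\ell+O(\log\ell)$. Since $\nu_\ell\ge\ell C$, we obtain $\theta_\ell\to2$. Parts (a) and (c) of Theorem 3 then have the same limit. ∎

### A.5 Proof of Proposition 1

Work in bits. Since $S$ is independent of $(A,S')$, we may absorb $S$ into $Z$. Write $u=I(A;Z)$ and $v=H(S'|Z)$. Only $u<C$ matters, as the ratio $(C+v)/(u+v)$ is otherwise at most one.

Refine $Z$ by a random map from actions to next states that realizes $P(s'|a,z)$ and is independent of $A$ given $Z$. This leaves $u$ unchanged and does not increase $v$, so it does not decrease the ratio. We may thus assume that each $z$ makes $S'$ either a bijective or a constant function of $A$.

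Let $\tau$ be the probability of a bijection. Then $v\le\tau$, and

$$
u+v=1-\sum_{z\text{ constant}}P(z)\,h_2\big(\Pr(S'\ne A\mid z)\big)
\ge1-(1-\tau)\,h_2\!\Big(\min\Big\{\frac p{1-\tau},\frac12\Big\}\Big).
$$

The inequality uses concavity and $\Pr(S'\neq A)=p$. For $\tau\ge1-2p$, the resulting bound on the ratio is $(C+\tau)/\tau$, which decreases in $\tau$.

For $\tau\le1-2p$ the bound is attained. With probability $\tau$, let $Z$ be a special symbol and let $S'=A$ be uniform. Otherwise let $Z=S'$ be uniform, with $A\ne S'$ with probability $p/(1-\tau)$. This proves the formula.

For this choice,

$$
u(\tau)=(1-\tau)\Big[1-h_2\Big(\frac p{1-\tau}\Big)\Big]
$$

is convex, with $u(0)=C$ and $u'(0)=-\log_2(2-2p)$. So $C-u(\tau)\le\tau\log_2(2-2p)$, and

$$
\theta-1=\max_\tau\frac{C-u(\tau)}{u(\tau)+\tau}\le\log_2(2-2p). \qquad ∎
$$
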